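# Concave Costs, Critical Bandwidths and the Monge-Kantorovich Kernel on Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d_{\mathrm{MK}}(r,c)$ be the optimal cost of transporting one integral histogram onto another, both with $d$ bins and total count $N$. This distance is rarely negative definite, so the kernel $k_\beta=\exp(-\beta d_{\mathrm{MK}})$ is usually either replaced by a surrogate or used without any guarantee. We study when $k_\beta$ itself is positive definite for all $N$. We prove that if the cost between bins is a power $p<1$ of an arbitrary distance, this holds as soon as $\beta\ge 23h/(1-p)$, where $h$ measures the local density of the bins. In particular, one bandwidth works for all integral histograms on a lattice, whatever their support and mass. For graph distances of bounded degree we determine the critical value of $\beta$, asymptotically within a factor of two, from a single combinatorial ratio. This characterizes the families of graphs on which all small bandwidths work uniformly. On the $n\times n$ pixel grid with Euclidean cost the critical value is $(1+o(1))\log n$, and a bandwidth independent of $n$ exists for the cost $|x-y|^p$ if and only if $p<1$.

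## 1 Introduction

The Monge-Kantorovich distance, or earth mover's distance, compares histograms through the geometry of their bins [Rubner *et al.*, 2000]. The most direct way to bring it into a kernel machine is the similarity $k_\beta=\exp(-\beta d_{\mathrm{MK}})$, where $1/\beta$ is the bandwidth. This similarity has been used with success in vision [Zhang *et al.*, 2007], but the theory of kernel methods requires it to be positive definite.

By Schoenberg's theorem [Berg *et al.*, 1984], $k_\beta$ is positive definite for *every* $\beta$ exactly when $d_{\mathrm{MK}}$ is negative definite. This fails in the plane [Naor and Schechtman, 2007]. In fact it holds only for tree metrics, as follows from the results of Bretagnolle *et al.* [1966] and Godard [2010]. Much work has therefore gone into substitutes. Cuturi [2007] replaced the optimal plan by sums over all plans, obtaining the permanent and volume kernels, and showed in [Cuturi, 2012] that the generating function of the transportation polytope is positive definite whenever its matrix of weights is. These kernels are intractable beyond small sizes. Other authors modify the distance, for instance by slicing [Kolouri *et al.*, 2016], or restrict the cost [Gardner *et al.*, 2015].

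A kernel machine needs only *one* bandwidth, however, and the failure of negative definiteness does not rule that out. Feragen and Hauberg [2016] drew attention to this gap for exponential kernels on metric spaces. For transportation distances, De Plaen *et al.* [2020] observed that each finite dataset has a suitable bandwidth, because its Gram matrix tends to the identity as $\beta\to\infty$. On integral histograms, diagonal dominance removes the dependence on the dataset, but on a grid it requires $\beta$ of order $\log d$. We are not aware of an earlier result deciding whether such a dependence on $d$ is necessary.

We show that the answer is governed by the geometry of the cost. In Section 2 we write the Fourier transform of $k_\beta$ as a generating function of *optimal* plans, and we prove a criterion under which it has no zeros. In Section 3 we deduce that concave powers of any distance give positive definite kernels, at a bandwidth in which neither $d$ nor $N$ appears. Concave costs are already used to compare histograms [Delon *et al.*, 2009], and for these powers no surrogate is needed. In Section 4 we treat graph distances, for which we prove both a sufficient condition and an obstruction in terms of the same parameter. In Section 5 we locate the threshold on pixel grids. Section 6 discusses computation and the limits of these results.

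## 2 Optimal plans and a criterion for positive definiteness

Let $\mathcal X$ be a set of $d$ bins, $T=[t_{xy}]$ a cost matrix, and $\Sigma_{d,N}$ the set of histograms $r\in\mathbb N^{\mathcal X}$ of sum $N$. We write $d_{\mathrm{MK}}(r,c)$ for the minimum of $\langle \Pi,T\rangle$ over nonnegative matrices $\Pi$ with marginals $r$ and $c$. Positive definite kernels are those whose Gram matrices are positive semidefinite.

We call $\beta>0$ **valid** if $k_\beta=e^{-\beta d_{\mathrm{MK}}}$ is positive definite on $\Sigma_{d,N}$ for every $N$, and we set
$$\beta_c(T)=\inf\{b\ge0:\text{ every }\beta>b\text{ is valid}\}.$$
The valid values form a closed subset of $(0,\infty)$, which is stable under addition by Schur's product theorem.

Unless stated otherwise, $T$ is a distance, scaled so that $t_{xy}\ge1$ for $x\neq y$. An *arc* $a=(x,y)$ has tail $x$, head $y\ne x$, length $\ell_a=t_{xy}$ and boundary $\partial a=\delta_x-\delta_y$. Fix a set $E$ of arcs, closed under reversal, whose shortest-path distance is $T$. We take all arcs, except in Section 4. We extend $\ell$ and $\partial$ linearly to $\mathbb Z^E$ and identify a set of arcs with its indicator. Cycles are simple, and an arc together with its reverse counts as a cycle.

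Let $\Lambda$ be the lattice of vectors in $\mathbb Z^{\mathcal X}$ with sum zero. Integrality and duality for network flows [Ahuja *et al.*, 1993] give $d_{\mathrm{MK}}(r,c)=W(r-c)$, where for $q\in\Lambda$
$$W(q)=\min\{\ell(f):f\in\mathbb N^E,\ \partial f=q\}=\max\{\langle\phi,q\rangle:\phi\text{ is 1-Lipschitz}\}.$$
A set $S\subset E$ is *tight* if some 1-Lipschitz $\phi$ satisfies $\langle\phi,\partial a\rangle=\ell_a$ for all $a\in S$. A flow is optimal if and only if its support is tight. We first select one optimal flow for each $q$, by a standard construction [Sturmfels, 1996].

**Lemma 1** *There is a family $\mathcal K$ of tight sets, called faces, which is closed under taking subsets and has the following properties.*

*(a) Each $q\in\Lambda$ is the boundary of exactly one $f\in\mathbb N^E$ whose support is a face.*

*(b) Each minimal non-face $Q$ lies in a directed cycle $C$ with $\ell(C)\le2\ell(Q)$.*

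*Proof.* Number the arcs, and order $\mathbb Z^E$ lexicographically by $(\ell(g),g_1,g_2,\dots)$. A *circuit* is a vector $g\in\{0,\pm1\}^E$ with $\partial g=0$ whose support is a cycle when directions are ignored. Write $g^+$ and $g^-$ for the sets on which it equals $1$ and $-1$. Call a set a face if it contains $g^+$ for no circuit $g\succ0$.

Let $f^\star$ be the least flow with boundary $q$. It is optimal. Its support is a face, since otherwise some $f^\star-g$ would be a smaller flow. If $f$ is another flow with boundary $q$, then $f-f^\star\succ0$ is a sum of circuits whose signs agree with its own. One of these circuits satisfies $g\succ0$, and $g^+$ lies in the support of $f$. This proves (a) and shows that faces are tight.

A minimal non-face equals $g^+$ for a circuit with $\ell(g^+)\ge\ell(g^-)$. Reversing the arcs of $g^-$ gives the cycle in (b). ■

Two faces may be incompatible, in the sense that their union is not a face. Our criterion asks that a face have few incompatibilities in proportion to its cost.

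**Proposition 2** *Let $\alpha\ge4$. Suppose that each face $F$ is given a family $\mathcal C(F)$ of nonempty sets of arcs. Let $\mathcal B(F)$ consist of the unions of pairwise disjoint members of $\mathcal C(F)$, including the empty union. Assume that:*

*(C1) $\mathcal C(F)\subset\mathcal C(F')$ whenever $F\subset F'$ are faces;*

*(C2) if $F,H$ are disjoint faces and $F\cup H$ is not a face, then $H$ contains a member of $\mathcal C(F)$;*

*(C3) $\sum_{B\in\mathcal B(F)}e^{-\alpha\ell(B)}\le e^{\ell(F)}$ for every face $F$.*

*Then $k_\beta$ is strictly positive definite on every $\Sigma_{d,N}$ for all $\beta\ge\alpha+5\sqrt\alpha$.*

Since $1+x\le e^x$, condition (C3) holds whenever
$$\sum_{U\in\mathcal C(F)}e^{-\alpha\ell(U)}\le\ell(F).\tag{1}$$

The proposition amounts to a zero-free region for the independence polynomial of the hypergraph of minimal non-faces. The regions of Galvin *et al.* [2024] and Bencs and Buys [2023] depend on the maximum degree of that hypergraph, which here grows with $d$. We use two lemmas instead. The first combines the alternating-sum argument for decision trees of Rivest and Vuillemin [1976] with the idea of encoding a set inside a random superset [Alweiss *et al.*, 2021; Park and Pham, 2024]. The second is an induction in the manner of Dobrushin [1996]. Both assume (C1)–(C3).

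For disjoint faces $F$ and $H$, put
$$\mu_F(H)=\sum_{G\subset H}(-1)^{|H\setminus G|}\,\mathbf 1[F\cup G\in\mathcal K].$$
Let $\mathcal E(F)$ be the set of faces $H$, disjoint from $F$, with $\mu_F(H)\ne0$.

**Lemma 3** *For every face $F$,*
$$\sum_{H\in\mathcal E(F)}e^{-(\alpha+3.5\sqrt\alpha)\ell(H)}\le e^{\ell(F)}.$$

*Proof.* Fix an order on the subsets of $E$. Given $Y\subset E$, consider the following procedure, which gives labels $0$, $1$ or $*$ to some arcs of $Y$. At any time, $B$ is the set of labelled arcs, initially empty, and $F'$ is the union of $F$ and the arcs labelled $1$.

> While $F'$ is a face and $Y\setminus B$ contains a member of $\mathcal C(F')$, take the first such member and label all its arcs.

The possible choices of labels form a ternary tree. Summing over its leaves, that is over complete runs, gives
$$\sum_{\text{runs}}3^{-|B|}=1.\tag{2}$$

Let $H\in\mathcal E(F)$ be contained in $Y$. Each $G\subset H$ defines a run, in which arcs of $G$ receive $1$, arcs of $H\setminus G$ receive $0$, and other arcs receive $*$. The sets $G$ that produce a given run form a subcube, in which $G\cap B$ is fixed and the coordinates in $H\setminus B$ are free.

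The function $\mathbf 1[F\cup G\in\mathcal K]$ is constant on this subcube. Indeed, it is $0$ if the final $F'$ is not a face. Otherwise $G\setminus B$ is a face containing no member of $\mathcal C(F')$, and the function is $1$ by (C2). A subcube with a free coordinate thus contributes zero to $\mu_F(H)$.

Since $\mu_F(H)\neq0$, some run has $H\subset B$. Choose one, and call its labelled set $B(H,Y)$. This run determines $H$, as the set of arcs labelled $0$ or $1$. By (2) and $|B|\le\ell(B)$,
$$\sum_{H\in\mathcal E(F),\ H\subset Y}3^{-\ell(B(H,Y))}\le1.\tag{3}$$
By (C1), applied to the last value of $F'$ that is a face, we also have $B(H,Y)\in\mathcal B(F\cup G')$ for some $G'\subset H$ with $F\cup G'\in\mathcal K$.

Now put $s=\sqrt\alpha$ and $\gamma=\alpha+s$. Let $Y$ contain each arc $a$ independently with probability $e^{-\gamma\ell_a}$. Conditionally on $H\subset Y$, a set $B\supset H$ lies in $Y$ with probability $e^{-\gamma(\ell(B)-\ell(H))}$. Summing over the possible $G'$ and $B$, and using (C3), we get
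$$\mathbb E\big[e^{s\ell(B(H,Y))}\,\big|\,H\subset Y\big]\le e^{\gamma\ell(H)}\sum_{G'}\ \sum_{B\in\mathcal B(F\cup G')}e^{-\alpha\ell(B)}\le e^{\ell(F)+(\gamma+2)\ell(H)}.$$
Take expectations in (3) and apply Jensen's inequality to the convex function $x\mapsto x^{-(\log3)/s}$. This yields
$$\sum_{H\in\mathcal E(F)}\exp\Big(-\gamma\ell(H)-\frac{\log3}{s}\big(\ell(F)+(\gamma+2)\ell(H)\big)\Big)\le1.$$
Since $s\ge2$, we have $(\log 3)/s\le1$ and $\gamma+(\gamma+2)(\log3)/s\le\alpha+3.5s$. The lemma follows. ■

For complex weights $(w_a)$ and disjoint sets $F,A\subset E$, define
$$Z(F,A)=\sum_{G\subset A}\mathbf 1[F\cup G\in\mathcal K]\prod_{a\in G}w_a\prod_{a\in A\setminus G}(1-w_a),\qquad Z(A)=Z(\emptyset,A).$$

**Lemma 4** *If $\beta\ge\alpha+5\sqrt\alpha$ and $|w_a|\le e^{-\beta\ell_a}$ for all $a$, then $Z(E)\ne0$.*

*Proof.* We prove by induction on $|A|$ that

1. $|Z(A)|\ge\frac12|Z(A\setminus a)|$ for all $a\in A$;
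2. $|Z(F,A)|\le e^{\ell(F)}|Z(A)|$ for all $F$ disjoint from $A$.

Both hold for $A=\emptyset$. Since $Z(\emptyset)=1$, the first implies the lemma. For $a\in A$ we have
$$Z(A)=(1-w_a)Z(A\setminus a)+w_aZ(\{a\},A\setminus a).$$
By induction this differs from $Z(A\setminus a)$ by at most $e^{-\beta\ell_a}(1+e^{\ell_a})|Z(A\setminus a)|\le\frac12|Z(A\setminus a)|$. This proves the first claim for $A$.

For the second we may assume that $F$ is a face, as otherwise $Z(F,A)=0$. Möbius inversion gives
$$\mathbf 1[F\cup G\in\mathcal K]=\mathbf 1[G\in\mathcal K]\sum_{H\subset G}\mu_F(H),$$
where the right side is read as zero if $G\notin\mathcal K$. Hence
$$Z(F,A)=\sum_{H\in\mathcal E(F),\ H\subset A}\mu_F(H)\Big(\prod_{a\in H}w_a\Big)Z(H,A\setminus H).$$
We have $|\mu_F(H)|\le2^{|H|}$. We also have $|Z(H,A\setminus H)|\le e^{\ell(H)}2^{|H|}|Z(A)|$. This is trivial for $H=\emptyset$, and otherwise follows from the induction hypothesis and the first claim. Therefore
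$$|Z(F,A)|\le|Z(A)|\sum_{H\in\mathcal E(F)}e^{-(\beta-1-\log4)\ell(H)}.$$
Since $1+\log4<3\le1.5\sqrt\alpha$, Lemma 3 completes the induction. ■

*Proof of Proposition 2.* For $\xi\in\mathbb R^{\mathcal X}$ take $w_a=e^{-\beta\ell_a+i\langle\xi,\partial a\rangle}$. By Lemma 1(a), with absolute convergence,
$$\hat k(\xi):=\sum_{q\in\Lambda}e^{-\beta W(q)+i\langle\xi,q\rangle}=\sum_{F\in\mathcal K}\prod_{a\in F}\frac{w_a}{1-w_a}=\frac{Z(E)}{\prod_{a\in E}(1-w_a)}.$$
This function is continuous, and it is real because $W$ is even. It is positive at $0$ and has no zero by Lemma 4, so it is positive everywhere. For real coefficients $(\lambda_r)$, not all zero, Fourier inversion gives
$$\sum_{r,c}\lambda_r\lambda_c\,k_\beta(r,c)=\int_{[0,2\pi]^d}\hat k(\xi)\Big|\sum_r\lambda_re^{-i\langle\xi,r\rangle}\Big|^2\frac{d\xi}{(2\pi)^d}>0.\qquad■$$

## 3 The Monge-Kantorovich kernel for concave costs

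The next theorem requires no normalization of the cost, and the distance $D$ need not be Euclidean or negative definite.

**Theorem 5** *Let $D$ be any distance on $\mathcal X$, let $0<p<1$, and set $t_{xy}=D_{xy}^p$. Let $h>0$ satisfy*
$$\sum_{y\ne x}e^{-ht_{xy}}\le\tfrac13\quad\text{for every }x\in\mathcal X.$$
*Then $k_\beta$ is strictly positive definite on $\Sigma_{d,N}$ for every $N$ and every $\beta\ge 23h/(1-p)$.*

For the cost $|x-y|^p$ on $\mathbb Z^k$, one value of $h$ serves for all finite sets of bins. A single kernel $k_\beta$ is then positive definite on all finitely supported integral histograms on $\mathbb Z^k$ of any given total count.

Concavity will force incompatible faces to come close to one another, in the following sense. An *$M$-chain at $F$* is a nonempty set $U$ of arcs lying on a directed path $\pi$ such that $\ell(\pi\setminus U)\le M\ell(U)$ and one end of $\pi$ is an endpoint of an arc of $F$. Put
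$$\sigma(\lambda)=\max_x\sum_{y\ne x}e^{-\lambda t_{xy}}.$$
Our normalization $t_{xy}\geq1$ gives $\sigma(\lambda')\le e^{\lambda-\lambda'}\sigma(\lambda)$ for $\lambda'\ge\lambda$.

**Lemma 6** *If $\lambda>0$ and $\eta:=(1+\sigma(\lambda))\,\sigma(\alpha-\lambda M)\le1/9$, then the sum of $e^{-\alpha\ell(U)}$ over all $M$-chains $U$ at $F$ is at most $|F|/2$.*

*Proof.* Follow $\pi$ from its end on $F$. There are at most $2|F|$ choices for that end and two for the direction. The chain is then described by alternating jumps, possibly of length zero, and arcs of $U$. By the triangle inequality the jumps have total length $J\le M\ell(U)$. Thus $e^{-\alpha\ell(U)}\le e^{-\lambda J}e^{-(\alpha-\lambda M)\ell(U)}$. Summing over one jump and the next arc contributes at most $\eta$, so the total is at most $4|F|\sum_{j\ge1}\eta^j\le|F|/2$. ■

*Proof of Theorem 5.* Replacing $T$ by $hT=(h^{1/p}D)^p$, we may assume $h=1$. Then $t_{xy}\geq\log 3>1$ for $x\ne y$, and $\sigma(1)\le1/3$. Let $\mathcal C(F)$ be the family of $M$-chains at $F$, with $M=4/(1-p)$. Condition (C1) is clear.

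To prove (C2), take a minimal non-face $Q\subset F\cup H$ and the cycle $C$ of Lemma 1(b). The set $Q$ meets both $F$ and $H$. Removing $Q\cap F$ from $C$ leaves directed paths whose ends are endpoints of arcs of $F$. Choose one of them, $\pi$ from $x$ to $y$, for which $U_0=\pi\cap Q$ is nonempty. Note that $U_0\subset H$.

By minimality, $Q\setminus U_0$ is a face, so it is tight for some $\phi$. Sum the drops of $\phi$ along $C\setminus\pi$, which runs from $y$ to $x$. Using $\ell(C)\le2\ell(Q)$, we obtain
$$t_{xy}\ge\phi(y)-\phi(x)\ge2\ell(Q\setminus U_0)-\ell(C\setminus\pi)\ge\ell(\pi)-2\ell(U_0).$$
Let $a^*$ be a longest arc of $\pi$. Concavity gives
$$t_{xy}\le\Big(\sum_{a\in\pi}D_a\Big)^p\le D_{a^*}^p+pD_{a^*}^{p-1}\sum_{a\in\pi\setminus a^*}D_a\le\ell_{a^*}+p\,\ell(\pi\setminus a^*).$$
Together these two bounds yield
$$(1-p)\,\ell(\pi\setminus a^*)\le2\ell(U_0).$$
If $a^*\in U_0$, then $U_0$ is an $M$-chain at $F$. Otherwise one of the two paths of $\pi\setminus a^*$ carries a part $U$ of $U_0$ with $\ell(U)\ge\ell(U_0)/2$, and this part is an $M$-chain at $F$. This proves (C2).

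Finally take $\alpha=8/(1-p)$ and $\lambda=1$. Then $\alpha-M\ge4$, so $\eta\le\frac43\cdot\frac13e^{-3}<\frac19$, and Lemma 6 gives (1). Proposition 2 applies, and $\alpha+5\sqrt\alpha\le23/(1-p)$. ■

## 4 The critical bandwidth of a graph

Let $T$ now be the distance of a connected graph with unit edges and maximum degree $\Delta\ge2$. Let $E$ consist of its edges, taken in both directions. Define
$$\rho=\max_{u\in\Lambda\setminus\{0\}}\frac{\#\{a\in E:\ W(u+\partial a)\le W(u)\}}{W(u)}.$$
For $u=r-c$, the numerator counts the moves of one unit along one edge that fail to take $r$ further from $c$.

Always $\rho\ge1$, with equality for trees. If $m$ edges lie on shortest paths from $x$ to $y$, then $u=\delta_x-\delta_y$ gives $\rho\ge m/t_{xy}$. For instance, $\rho\ge n^{k-1}$ on the $k$-dimensional grid graph of side $n$.

**Theorem 7** *(i) With $\alpha=1+2\log(4\Delta\rho)$, every $\beta\ge\alpha+5\sqrt\alpha$ is valid.*

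*(ii) For every $b\ge2$, the valid values in $(0,b]$ have Lebesgue measure at most*
$$4\exp\Big(\frac{3b}2-\frac{\rho\,e^{-b}}{80\Delta}\Big).$$

Taking $b=(1-\varepsilon)\log\rho$ in (ii) shows that, for fixed $\Delta$ and $\rho\to\infty$,
$$(1-o(1))\log\rho\ \le\ \beta_c(T)\ \le\ (2+o(1))\log\rho.$$
The theorem also gives a dichotomy for any family of graphs of bounded degree. If $\rho$ is bounded on the family, all large $\beta$ are valid for all its members. If not, the set of $\beta$ that are valid for all its members has measure zero.

*Proof of (i).* For a tight set $S$, let $\overline S$ consist of $S$ and of the arcs $a$ for which $S\cup\{a\}$ is not tight. This set increases with $S$. We have $W(\partial S)=|S|$, and each $a\in\overline S\setminus S$ satisfies $W(\partial S+\partial a)\le|S|$. Hence
$$|\overline S|\le2\rho|S|.\tag{4}$$

Let $\mathcal C(F)$ consist of the nonempty sets $U$ lying in a directed cycle $C$ with $C\cap F\neq\emptyset$ and $|C|\le2|C\cap F|+2|U|$. Condition (C1) is clear. Condition (C2) follows from Lemma 1(b) with $U=Q\cap H$, where $Q\subset F\cup H$ is a minimal non-face. It remains to prove (C3), which is trivial if $F=\emptyset$.

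Call $V\subset E\setminus F$ an *extension* if $F\cup V$ is tight and the arcs of $V$ can be added to $F$ one at a time, each starting at the head of an arc of $\overline S$, where $S$ is the set built so far. We claim that every $B\in\mathcal B(F)$ lies in $\overline{F\cup V}$ for an extension with $|V|\le|B|$.

Write $B$ as a disjoint union of sets $U_j\in\mathcal C(F)$, with cycles $C_j$. Start from $S=F$. Go around each $C_j$ in turn, beginning at an arc of $F$, and add each arc whose addition keeps $S$ tight. Every arc already visited belongs to $\overline S$. So the added arcs form an extension, and $B\subset\overline S$ at the end. A tight set contains at most half of a directed cycle, because the drops of $\phi$ around it are at least $-1$ and sum to zero. We therefore add at most $|C_j|/2-|C_j\cap F|\le|U_j|$ arcs along $C_j$. This proves the claim.

We count extensions as one counts lattice animals [Kesten, 1982]. Starting from $S=F$, repeatedly examine the first unexamined arc outside $S$ that starts at the head of an arc of $\overline S$, and accept it into $S$ if it lies in $V$. By monotonicity of $\overline S$, this ends with $S=F\cup V$. By (4), at most $2\Delta\rho|F\cup V|$ arcs are examined. The sequences of answers determine $V$, and none is a prefix of another.

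Put $y=1/(4\Delta\rho)$, and give acceptance and rejection the probabilities $y/(1+y)$ and $1/(1+y)$. Summing the probabilities of these sequences gives
$$\sum_Vy^{|V|}e^{-(|F|+|V|)/2}\le1.$$
By (4) again, $\sum_{B\subset\overline{F\cup V}}y^{|B|}\le e^{(|F|+|V|)/2}$. Consequently
$$\sum_{B\in\mathcal B(F)}(y^2/e)^{|B|}\le\sum_V(y/e)^{|V|}\sum_{B\subset\overline{F\cup V}}y^{|B|}\le e^{|F|}.$$
Since $y^2/e=e^{-\alpha}$ and $\alpha>4$, Proposition 2 applies. ■

The obstruction rests on a lemma that holds for every distance $T$ normalized as in Section 2. Let $v_1,\dots,v_m$ be the boundaries of arcs of length $1$ with pairwise disjoint endpoints. For $\nu\in\mathbb Z^m$ write $\nu\cdot v=\sum\nu_jv_j$ and $|\nu|=\sum|\nu_j|$. Every $\{0,1\}$-valued function is 1-Lipschitz, so $W(\nu\cdot v)=|\nu|$. Let
$$P_z(\theta)=\sum_{j\in\mathbb Z}z^{|j|}e^{ij\theta}=\frac{1-z^2}{|1-ze^{i\theta}|^2}$$
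be the Poisson kernel. On bounded functions $\psi$ on $\mathbb Z^m$, define the seminorm
$$\|\psi\|_z=\max_\theta\ P_z(\theta)^{-m}\Big|\sum_\nu\psi(\nu)z^{|\nu|}e^{i\theta(\nu_1+\dots+\nu_m)}\Big|.$$

**Lemma 8** *Let $0<z\le1/3$.*

*(a) If $\beta$ is valid and $z\le e^{-\beta}$, then for each $u\in\Lambda$ the function $\psi_u(\nu)=e^{-\beta(W(u+\nu\cdot v)-|\nu|)}$ satisfies $\|\psi_u\|_z\le1$.*

*(b) If $0\le\psi\le1$, $\psi(0)=1$, and $\psi(\nu)=0$ whenever some $\nu_j>0$, then $\|\psi\|_z\ge e^{mz/10}$.*

*Proof.* (a) The function $\psi_u$ is bounded, by the triangle inequality. Any finite subset of $\Lambda$ can be translated into some $\Sigma_{d,N}$, so $e^{-\beta W}$ is a positive definite function on $\Lambda$. By Bochner's theorem it equals $\mathbb E\chi$ for a random character $\chi$. Write $\chi(v_j)=e^{i\xi_j}$. If $s=ze^\beta<1$, the sum defining $\|\psi_u\|_z$ equals
$$\mathbb E\Big[\chi(u)\prod_jP_s(\xi_j+\theta)\Big].$$
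Since $P_s\ge0$, its modulus is at most its value for $u=0$, which is $P_z(\theta)^m$. The case $s=1$ follows by continuity in $z$.

(b) The function $g(\zeta)=(1-z\zeta)^{2m}\sum_\nu\psi(\nu)(z\zeta)^{|\nu|}$ is analytic near the closed unit disc, and $g(0)=1$. Taking $\zeta=e^{-i\theta}$ shows that $|g|\le\|\psi\|_z$ on the unit circle. On the sixth of the circle where $|\theta|\le\pi/6$,
$$|g|\le\Big(\frac{1-\sqrt3z+z^2}{1-z}\Big)^m\le(1-z/2)^m\le e^{-mz/2}.$$
By Jensen's formula the mean of $\log|g|$ on the circle is nonnegative. Hence $\frac56\log\|\psi\|_z\ge mz/12$. ■

*Proof of Theorem 7(ii).* Let $u$ attain $\rho$, and put $w=W(u)$. Among the $\rho w$ arcs with $W(u+\partial a)\le w$, a greedy choice gives $m\ge\rho w/(4\Delta)$ arcs with disjoint endpoints. Let $v_1,\dots,v_m$ be their boundaries. The quantity
$$G(\nu)=w+|\nu|-W(u+\nu\cdot v)$$
is an integer between $0$ and $2w$, and $G(0)=0$. If $\nu_j>0$, then $W(u+\nu\cdot v)\le W(u+v_j)+|\nu|-1$, so $G(\nu)\ge1$.

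Put $z=e^{-b}$ and apply Lemma 8(b) to $\mathbf 1[G=0]$. It provides $\theta$ such that the polynomial
$$R(X)=P_z(\theta)^{-m}\sum_\nu X^{G(\nu)}z^{|\nu|}e^{i\theta(\nu_1+\dots+\nu_m)},$$
of degree at most $2w$, satisfies $|R(0)|\ge e^{mz/10}$. On the other hand, Lemma 8(a) gives $|R(e^\beta)|\le e^{bw}$ for every valid $\beta\le b$.

Remez's inequality [Borwein and Erdélyi, 1995] implies that a polynomial of degree at most $k$, bounded in modulus by $1$ on a subset of $[0,A]$ of measure $\varepsilon>0$, is bounded by $(4A/\varepsilon)^k$ on $[0,A]$. Complex coefficients are handled by rotating and taking real parts. If the valid values in $(0,b]$ have measure $\varepsilon>0$, their exponentials have measure at least $\varepsilon$. Thus
$$e^{mz/10}\le(4e^b/\varepsilon)^{2w}e^{bw},$$
which rearranges to the stated bound. ■

## 5 Sharp thresholds on pixel grids

We turn to images. Let $\mathcal X=\{0,\dots,n-1\}^2$ with $n\ge3$, and let $t_{xy}=|x-y|^p$. Here $|\cdot|$ is the Euclidean norm, or any norm with $|\cdot|_\infty\le|\cdot|\le|\cdot|_1$. In this setting the obstruction excludes every bandwidth in its range, with no exceptional set.

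**Theorem 9** *There is an absolute constant $K$ for which the following hold.*

*(i) If $0<p<1$, then $\sup_n\beta_c<\infty$. As $p\uparrow1$, this supremum lies between $(1-o(1))\log\frac1{1-p}$ and $(2+o(1))\log\frac1{1-p}$.*

*(ii) If $p=1$, every $\beta\ge\log n+K\sqrt{\log n}$ is valid, and no $\beta\le\log n-\log\log n-K$ is valid.*

*(iii) If $p>1$, every $\beta\ge2\log n+K$ is valid, and no $\beta\le\log n-\log\log n-K$ is valid.*

All three lower bounds come from one construction. It is a flow of cost $O(L)$ that can be rerouted through any one of order $L^2$ unit arcs.

**Lemma 10** *Let $D$ be a distance on the grid with $|x-y|_\infty\le D_{xy}\le|x-y|_1$, and let $t_{xy}=D_{xy}^p$ with $0<p\le1$. Let $L$ be an odd integer, larger than an absolute constant, with $4L<n$ and $(1-p)L\le p$. Then every valid $\beta\ge2$ satisfies $L\le5000\,\beta e^\beta$.*

*Proof.* In the rectangle $[0,L]\times[0,4L]$, and for large $L$,
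$$t_{xy}\ge(4L)^{-1/L}|x-y|_\infty\ge\tfrac34|x-y|_\infty.\tag{5}$$
Put $\kappa=2((L-1)/2)^p-1$. Since $(1-p)\log2\le p/L\le p\log\frac L{L-1}$, we have $\kappa\le L^p-1$.

Call the two vertical sides of the rectangle its *walls*. On the left wall, take the arcs from each pixel of odd height to its two vertical neighbours. On the right wall, take the arcs into each pixel of odd height from its two vertical neighbours. These are $8L$ unit arcs.

Let $x_0=((L-1)/2,0)$, and let $x_1,\dots,x_m$ be the points of $6\mathbb Z^2$ in $[1,L-2]\times[3L,4L]$. For large $L$ we have $m\ge L^2/50$. Set $a_j=(x_j,x_j+(1,0))$ and $v_j=\partial a_j$.

For $\epsilon\in\{0,1\}$ and $\nu\in\mathbb Z^m$, let $f$ carry one unit on each wall arc, $\epsilon$ units on $a_0$, and $\nu_j$ units on $a_j$ for $j\geq1$. A negative amount is carried by the reverse arc. The indicator $\phi$ of the tails of the arcs in the support of $f$ shows that $f$ is optimal. The shortest augmenting path theorem [Ahuja *et al.*, 1993, Chapter 9] then gives
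$$W(\partial f+\delta_{(L,0)}-\delta_{(0,0)})=8L+\epsilon+|\nu|+\tau_\epsilon(\nu).\tag{6}$$
Here $\tau_\epsilon(\nu)$ is the least cost of a walk from $(L,0)$ to $(0,0)$ in which each step either jumps from $x$ to $y$ at cost $t_{xy}$, or traverses an arc of the support of $f$ backwards at cost $-1$.

Any such walk from $x$ to $y$ costs at least $\phi(x)-\phi(y)$. For two pixels of the same wall, this bound is attained by following the wall. So some cheapest walk follows the right wall, then makes a *crossing*, and then follows the left wall. A crossing is a simple path from the right wall to the left wall with no intermediate pixel on a wall. The two wall portions have nonnegative cost, and cost zero when the ends of the crossing have even heights. We have four estimates for crossings.

- A crossing with no backward traversal costs at least $L^p$. Equality is attained at height $0$.
- If $a_j$ carries positive flow, the horizontal crossing through it has even height and costs $s^p+(L-1-s)^p-1\le\kappa$, where $s$ is the abscissa of $x_j$.
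- A crossing whose only backward traversal is that of $a_0$ costs at least $\kappa$.
- A crossing with backward traversals of $a_0$ and of another arc costs at least $L>\kappa$. Indeed, its first jump pays for its first traversal. If consecutive traversals occur at $x_j$ and $x_{j'}$, then $g=|x_j-x_{j'}|_\infty\ge6$. By (5), the jumps between them and the second traversal together cost at least $\frac34(g-1)-1\ge g/3$. The values of $g$ sum to at least $3L$.

It follows that
$$\tau_0(\nu)\le\tau_0(0)=L^p,\qquad\tau_1(\nu)=\min(\tau_0(\nu),\kappa),$$
and that $\tau_0(\nu)\le\kappa$ whenever some $\nu_j>0$. Therefore
$$\psi=\frac{e^{-\beta\tau_1}-e^{-\beta\tau_0}}{e^{-\beta\kappa}-e^{-\beta L^p}}$$
satisfies the hypotheses of Lemma 8(b). Take $z=e^{-\beta}$. By (6) and Lemma 8(a), each term of the numerator has seminorm at most $e^{\beta(8L+1)}$. The denominator is at least $(e^\beta-1)e^{-\beta L}\ge2e^{-\beta L}$. Hence $e^{mz/10}\le e^{10\beta L}$, which gives $L\le5000\,\beta e^\beta$. ■

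*Proof of Theorem 9.* We start with the lower bounds. A valid $\beta<2$ has a valid integer multiple in $[2,4)$, which Lemma 10 excludes for large $L$. So, for large $L$ as in that lemma, every valid $\beta$ satisfies
$$\beta\ge\log L-\log\log L-O(1).$$
For (i), take $L$ of order $1/(1-p)$ and $n>4L$. For (ii), take $L$ of order $n$. Bounded values of $n$ are absorbed in $K$.

For (iii), let $D$ be the shortest-path distance generated by $T$, and let $W_D$ be its transportation norm. Then $|x-y|_\infty\le D_{xy}\le|x-y|_1$ and $d_{\mathrm{MK}}(r,c)\ge W_D(r-c)$. For fixed $q,q'\in\Lambda$, equality holds for $r=J\mathbf 1+q$ and $c=J\mathbf 1+q'$ once $J$ is large, because an optimal flow can then be completed to a transportation matrix by nonnegative diagonal entries. A value that is valid for $T$ is thus valid for $D$, and Lemma 10 applies with exponent $1$.

We now prove the upper bounds. For $p\le1$ we have, uniformly in $n$,
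$$\sigma(\lambda)\le\sum_{j\ge1}8je^{-\lambda j^p}.$$
Theorem 5 therefore gives the finiteness in (i). For $1/2\le p\le1$ and $\lambda\le1$ this sum is $O(\lambda^{-2/p})$. Use the $M$-chains from the proof of Theorem 5, without rescaling $T$, and take $\lambda=1/M$ in Lemma 6. Then (1) holds with $\alpha=\frac2p\log M+O(1)$. Since $M=4/(1-p)$, Proposition 2 completes (i).

For (ii), call a closed ball of integer radius $R\ge1$ *heavy* if the arcs of $F$ with tail in that ball have total length at least $R/4$. Let $\Omega(F)$ be the union of the heavy balls. Choosing them greedily by decreasing radius gives disjoint heavy balls whose triples cover $\Omega(F)$. Their radii sum to at most $4\ell(F)$, and a ball of radius $3R$ contains at most $7Rn$ pixels. Hence $|\Omega(F)|\le28n\,\ell(F)$.

Let $\mathcal C(F)$ consist of the $3$-chains at $F$ and the single arcs with tail in $\Omega(F)$. Condition (C1) is clear. For (C2), take a minimal non-face $Q\subset F\cup H$ with its cycle $C$, and put $U=Q\cap H$. There are two cases.

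- If $\ell(U)\ge\ell(Q\cap F)$, then $\ell(C)\le4\ell(U)$. Removing an arc of $Q\cap F$ from $C$ shows that $U$ is a $3$-chain at $F$.
- Otherwise $\ell(C)\le4\ell(Q\cap F)$. A ball of radius $\lceil\ell(C)/2\rceil\le\ell(C)$ centred on $C$ contains $C$ and is heavy. Every arc of $U$ then has its tail in $\Omega(F)$.

The single arcs contribute at most $28n\,\sigma(\alpha)\,\ell(F)$ to (1). The chains contribute at most $\ell(F)/2$ once $\alpha$ exceeds an absolute constant, by Lemma 6. So (1) holds with $\alpha=\log n+O(1)$, and Proposition 2 gives (ii).

For (iii), diagonal dominance suffices. Each row of the Gram matrix has sum at most
$$\sum_{q\in\Lambda}e^{-\beta W_D(q)}\le\prod_{x\ne y}\big(1-e^{-\beta D_{xy}}\big)^{-1}.$$
This is less than $2$ when $\beta\ge2\log n+K$, while the diagonal entries equal $1$. ■

## 6 Discussion

### 6.1 Computation and scaling

Evaluating $k_\beta$ requires one minimum-cost flow, which takes time polynomial in $d$ and $\log N$. For concave powers of a distance, Theorem 5 thus gives a kernel that is positive definite, tractable, and an exact function of the optimal transportation cost.

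This positivity is not explained by diagonal dominance. On a grid, consider a histogram whose counts are all positive. Moves along $\lfloor d/2\rfloor$ disjoint unit arcs show that its row of the Gram matrix has sum at least $(1+e^{-\beta})^{\lfloor d/2\rfloor}$. For fixed $\beta$ this grows exponentially with $d$.

Our bandwidth is measured against the cost of moving one count. On normalized histograms $r/N$ it is therefore of order $1/N$. Some dependence on $N$ is unavoidable. If $k_\beta$ were positive definite on all probability vectors for a distance $T$, contracting the simplex would give the same for all smaller $\beta$, and Schur products would give it for all $\beta$. The distance $d_{\mathrm{MK}}$ would then be negative definite.

### 6.2 Remaining questions

We have not optimized the constants, and we make no claim about classification accuracy at these bandwidths. Our negative results allow $N$ to be large, so a particular dataset may still have a positive semidefinite Gram matrix below the threshold.

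Two mathematical gaps remain. The upper and lower bounds differ by a factor of two in Theorem 7 and in Theorem 9(i). Also, when $\rho$ is unbounded on a family of graphs of bounded degree, Theorem 7 leaves room for a null set of common valid values. Theorem 9 shows that this set is empty for planar grids, and we do not know whether it is always empty.
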